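# Incidence Torso-Width and the Tractability of MILP under Tolerance or Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganian, Ordyniak, and Ramanujan brought two decompositional parameters to (mixed) integer linear programming: torso-width and incidence treewidth. The first cannot cope with long constraints on integer variables. The second needs small coefficients, small domains, and the absence of real variables. We combine them into one parameter, *incidence torso-width*, and show that when it is fixed, arbitrary coefficients and real variables can be handled in polynomial time in two ways.

Suppose the integer variables are polynomially bounded. Then on every instance with an optimum we find a point that satisfies all linear constraints exactly, is at least as good as the optimum, and is integral up to an inverse-polynomial tolerance. If the non-zero coefficients of the inequalities and the objective undergo independent relative perturbations of inverse-polynomial size, we find an exact optimum with high probability. For perturbed feasibility, no bound on the integer variables is needed.

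On minor-closed classes, each of these three tasks is tractable precisely when incidence torso-width is bounded, unless NP ⊆ BPP. Exact perturbed optimization with unbounded integer variables is at least as hard as random Subset Sum, already at incidence treewidth three.

## Introduction

Mixed Integer Linear Programming (MILP) is the standard language for problems that couple discrete decisions with continuous quantities, as in planning, scheduling and network design. We use the following form.

| MIXED INTEGER LINEAR PROGRAMMING | |
|---|---|
| Input: | $A\in\mathbb Z^{m\times n}$, $b\in\mathbb Z^m$, $c\in\mathbb Z^n$, and a set $Z$ of variables. |
| Question: | Maximize $cx$ subject to $Ax\le b$ and $x_j\in\mathbb Z$ for $j\in Z$. |

Which patterns of interaction between variables and constraints make this problem tractable? Ganian, Ordyniak, and Ramanujan (2017), henceforth GOR, gave two answers. Their *torso-width* permits large continuous parts, provided these communicate only through small-domain variables. Their algorithm for *incidence treewidth* permits long constraints, but only in pure integer programs with polynomially bounded coefficients and domains. Their Theorem 12 shows that dropping either bound gives NP-hardness at incidence treewidth three. Later exact algorithms for MILP use the more restrictive parameter treedepth and again need small coefficients (Brand, Koutecký, and Ordyniak 2021).

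The hard instances depend on exact arithmetic. Solvers, however, accept a variable as integral when it is close to an integer, and measured coefficients carry small relative errors. We show that under either convention the restriction on coefficients disappears and real variables are allowed. The structure that matters is the *incidence torso-width* $k$: the treewidth of the incidence graph after collapsing parts that contain no integer variable. It is bounded whenever either parameter of GOR is bounded.

Our first contribution is a deterministic worst-case algorithm (Theorem 5). Suppose the integer variables lie in $[-q,q]$ and an optimum exists. In time $(|I|q/\varepsilon)^{O(k)}$ we find a point that satisfies every linear constraint exactly, has at least the optimal value, and is within $\varepsilon$ of integrality. The closest earlier result is that of Bienstock and Muñoz (2018). It also covers polynomial constraints, but it confines the real variables to a box and violates constraints by $\varepsilon$ times their coefficient norm.

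Our second and main contribution is an exact algorithm for perturbed instances (Theorem 6). We use a bounded-density version of the *relative perturbations* proposed by Spielman and Teng (2004), which preserve zeros and orders of magnitude. With integer variables in $[-q,q]$ and noise of density at most $\phi$, we find an optimum with probability $1-\delta$ in time $(|I|q\phi/\delta)^{O(k)}$. For feasibility, the integer variables may be unbounded (Theorem 12).

The smoothed analysis of Beier and Vöcking (2006) and Röglin and Vöcking (2007) treats bounded pure integer programs under additive noise. It rounds the data to logarithmically many bits and calls a pseudo-polynomial algorithm. That approach is unavailable here. Under relative noise the optimum can depend on terms of exponentially different sizes. Moreover, chains of real variables simulate large coefficients, so the unperturbed problem is strongly NP-hard at constant width.

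We instead follow a central path, as in interior point methods (Renegar 1988), but over the mixed-integer points themselves. An isolation lemma for the logarithmic barrier shows that all its near-maximizers have the same numerical shape. This lets dynamic programming compute each point of the path from the previous one.

Our third contribution shows that these results cannot be extended in two natural directions. Unless NP ⊆ BPP, bounded incidence torso-width is necessary for all three algorithms on minor-closed classes (Theorem 13). Removing the domain bound from Theorem 6 would solve random Subset Sum (Theorem 14).

After the preliminaries, we present the dynamic program and apply it to integrality tolerance. We then treat perturbed instances and finish with the hardness results.

## Preliminaries

We write $|I|$ for the encoding length of an instance $I$. We use polynomial-time linear programming and the standard bounds on the size of basic solutions (Schrijver 1986). A point is *$\varepsilon$-integral* if each $x_j$ with $j\in Z$ is within $\varepsilon$ of an integer.

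### Incidence Torso-width

The *incidence graph* $H_I$ joins each constraint to the variables occurring in it. The objective is not represented.

An *annotated graph* is a pair $(H,Z)$ with $Z\subseteq V(H)$. The *torso* of $H$ on a set $Y$ has vertex set $Y$, and two vertices are adjacent if $H$ has a path between them with no inner vertex in $Y$. The *torso treewidth* of $(H,Z)$ is the least treewidth of a torso on a set $Y\supseteq Z$. This graph parameter is known; see Dumas et al. (2026). The *incidence torso-width* of $I$ is the torso treewidth of $(H_I,Z)$. Throughout, $k\ge1$ is an upper bound on it.

**Proposition 1** (Jansen and Swennenhuis 2024)**.** *In time $2^{O(k)}|I|^{O(1)}$ one can compute a rooted tree decomposition of $H_I$ and a vertex set $L$ disjoint from $Z$ such that every bag has $O(k)$ vertices outside $L$, and each vertex of $L$ lies in a single bag, which is a leaf.*

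A *$\kappa$-decomposition* is a rooted tree decomposition in which nodes have at most two children, adjacent bags share at most $\kappa$ vertices, and each bag contains at most $\kappa$ integer variables. Duplicating inner bags in Proposition 1 gives an $O(k)$-decomposition.

We call $(H',Z')$ a *minor* of $(H,Z)$ if $H$ has a minor model of $H'$ in which the branch set of every vertex of $Z'$ meets $Z$.

**Proposition 2** (Marx, Seymour, and Wollan; Hodor, La, Micek, and Rambaud; see Dumas et al. 2026, Theorem 9)**.** *A minor-closed class of annotated graphs of unbounded torso treewidth contains every $(H,Z)$ such that $H$ has a plane drawing with $Z$ on the outer face.*

**Observation 3.** *Incidence torso-width is at most the incidence treewidth, and at most twice the torso-width of GOR.*

*Proof.* For the first claim take $Y=V(H_I)$. Torso-width $w$ provides a torso $G$ of the primal graph that has treewidth at most $w$, with at most $w$ integer variables in each collapsed component. The neighbors of a component lie in one bag. Attach to it a new bag holding these neighbors and the integer variables of the component. This decomposes the torso of $H_I$ on $V(G)\cup Z$ with width at most $2w$. □

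### Perturbed Instances

Fix $q,\phi\ge1$. An adversary chooses a nominal instance and may declare some constraints *exact*. These can be bounds that confine an integer variable to a subset of $[-q,q]$, or constraints on such variables with coefficients in $[-q,q]$. Thus logical and assignment constraints need not be perturbed.

Every non-zero number in the remaining inequalities and in the objective, including right-hand sides, is multiplied by its own random *factor*. The factors are independent, lie in $[1,2]$, and have densities at most $\phi$. For example, they may be uniform on $[1,1+1/\phi]$. The result is a *perturbed instance*. Note that the two halves of a non-exact equation are perturbed independently.

An algorithm receives the nominal instance, whose length is $|I|$, and may read binary digits of the factors. It *solves* the perturbed instance if it correctly reports infeasibility or unboundedness, or returns the integer part of an optimal solution. The real part is then given by a linear program.

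## Dynamic Programming with Real Variables

The algorithm of GOR records the values and partial sums that cross each separator. Rounding these numbers one at a time fails when large terms cancel. We therefore round them jointly, in a norm modeled on the local norm of Dikin (1967). In this norm, a small disagreement at a separator can be repaired by a small global correction.

### The Algorithm

A *slack system* has *columns* $j$, each of which is either real or *discrete*. A discrete column ranges over an explicit list of integers, and exact constraints as above may be imposed on discrete columns. Constants are represented by discrete columns with list $\{1\}$.

The system also has *rows* $s_i(x)=\sum_j a_{ij}x_j$ for $0\le i\le m$, and a number $t>0$. Its incidence graph has an edge for each *term* $ij$, together with the edges of the exact constraints.

A point is *interior* if it respects the lists and exact constraints and has $s_i(x)>0$ for all $i\ge1$. For such a point put
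$$\Psi_t(x)=t\,s_0(x)+\sum_{i\ge1}\ln s_i(x),\qquad r_0(x)=1/t,\qquad r_i(x)=s_i(x)\quad(i\ge1).$$

A *frame* declares some terms *heavy* and the others *light*. The components of the graph formed by the heavy terms are its *clusters*. The frame specifies a number $\bar x_j\ne0$ for each column in a cluster, and a weight $w_i>0$ for each row in a cluster. Write $s_i=h_i+l_i$ for the split into heavy and light terms.

Given positive integers $W,E$, an interior point $x$ is *tame* if each cluster $C$ has a scale $\lambda_C>0$ such that the following hold.

- **T1.** For each column $j\in C$, the ratio $x_j/(\lambda_C\bar x_j)$ lies in $[1/2,2]$, and equals $1$ if $j$ is discrete. If $C$ has no discrete column, $\lambda_C$ is a power of two.
- **T2.** For each row $i\in C$, we have $|h_i(x)-\lambda_Ch_i(\bar x)|\le W\lambda_Cw_i$ and $\lambda_Cw_i\le Wr_i(x)$.
- **T3.** Each light term satisfies $|a_{ij}x_j|\le Wr_i(x)$.
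- **T4.** All $r_i(x)$ and $\lambda_C$ lie in $[2^{-E},2^E]$, and $\|x\|_\infty\le2^E$.

**Lemma 4.** *Suppose we are given a rational slack system, a rational frame, and a $\kappa$-decomposition with $\kappa\ge1$. Let $S$ be their encoding length plus $q+W+E$. There is an algorithm running in time $S^{O(\kappa)}$ that, if a tame point exists, returns an interior point $y$ with $\Psi_t(y)\ge\Psi_t(x)-1/20$ for every tame $x$. Moreover, $\|y\|_\infty\le2^{E+1}$ and $s_i(y)\ge2^{-E-1}$ for $i\ge1$.*

*Proof.* Let $N$ bound $\kappa$ and the numbers of rows, columns, terms and tree nodes. Put $\beta=1/(10^4N^4W)$ and $\omega=\beta2^{-E}/\max(1,\max|a_{ij}|)$.

Assign each edge of the incidence graph to a bag containing both its ends. A vertex *crosses* a tree edge $e$ if it lies in both bags of $e$. A cluster crosses $e$ if one of its vertices does. For a row $i$ crossing $e$, let $h_{i,e}$ and $l_{i,e}$ be the sums of its heavy and light terms assigned below $e$. The *top node* of a row or exact constraint is the highest node containing it.

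*Cells.* For a cluster $C$, let $V_C$ be the space of vectors supported on its real columns, with the Euclidean norm
$$\|d\|^2=\sum_{j\in C}(d_j/\bar x_j)^2+\sum_{i\in C}(h_i(d)/w_i)^2 .$$
If $C$ crosses $e$, let $\pi_{e,C}(x)$ list the values $x_j$ of its crossing real columns and the sums $h_{i,e}(x)$ of its crossing rows.

Consider the orthogonal complement in $V_C$ of the kernel of $\pi_{e,C}$. Its dimension $p$ is at most the number of vertices of $C$ crossing $e$. Gram–Schmidt and scaling give it a rational orthogonal basis $f_1,\dots,f_p$ with norms in $[1/2,1]$. A *cell* of scale $\lambda$ is a set
$$\Big\{\lambda\,\pi_{e,C}\Big(\bar x+\sum_{r}\alpha_rf_r\Big):\alpha\in Q\Big\},$$
where $Q$ is a grid cube of side $\beta$ in $[-4NW,4NW]^p$.

If $x$ is tame, then $x/\lambda_C-\bar x$, restricted to $C$, belongs to $V_C$ and has norm at most $2NW$, by T1 and T2. Hence $\pi_{e,C}(x)$ lies in a cell of scale $\lambda_C$. Also,
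$$\text{two points of one cell differ by }\lambda\,\pi_{e,C}(d)\text{ for some }d\in V_C\text{ with }\|d\|\le N\beta.\tag{1}$$

*Records.* A record for $e$ specifies the following for the objects crossing $e$:

- a value for each discrete column, and a partial sum for each exact constraint;
- for each real column outside the clusters, one of the intervals $[-\omega,\omega]$ and $\pm[\omega(1+\beta)^r,\omega(1+\beta)^{r+1}]$, $r\ge0$, needed to cover $[-2^E,2^E]$;
- for each row $i$, a power of two $\tau_i\in[2^{-E},2^E]$, and a grid interval of length $\beta\tau_i$ in $[-2NW\tau_i,2NW\tau_i]$ for $l_{i,e}$;
- for each cluster $C$, a scale $\lambda_C$ and a cell of that scale.

By T1 and T4 there are only $O(S)$ candidates for each $\lambda_C$. The dimensions $p$ sum to at most $\kappa$. So each edge has $S^{O(\kappa)}$ records.

*Local programs.* At a node $v$, choose records for its at most three edges. They must agree on shared discrete values, column intervals, numbers $\tau_i$ and scales $\lambda_C$. Also choose values for the remaining discrete columns of the bag. Check that the partial sums of exact constraints add up, and that each exact constraint with top node $v$ is satisfied.

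The unknowns at $v$ are local copies $x^v_j$ of the real columns in the bag, and local copies of $h_{i,e}$ and $l_{i,e}$ for the incident edges. For discrete columns, $x_j^v$ denotes the chosen value. We require the heavy sums and the light sums to add up separately. At the top node of row $i$ they give a total $\hat s_i$. Put $\hat r_0=1/t$ and $\hat r_i=\hat s_i$ for $i\ge1$. Let $\sigma_i=2\tau_i$ if row $i$ crosses an edge, and $\sigma_i=\hat r_i$ otherwise. We further require:

- **L1.** The copies lie in the recorded intervals and cells, and $|x_j^v|\le2^E$.
- **L2.** If $v$ is the top node of $i$, then $\max(2^{-E},\sigma_i/2)\le\hat r_i\le2^E$.
- **L3.** Each light term assigned to $v$ satisfies $|a_{ij}x^v_j|\le W\sigma_i$.
- **L4.** If $C$ crosses an edge at $v$, its columns in the bag satisfy $x^v_j/(\lambda_C\bar x_j)\in[1/2,2]$, and its rows in the bag satisfy $\lambda_Cw_i\le W\sigma_i$.

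All these conditions are linear. We maximize the sum of $\ln\hat s_i$ (or $t\hat s_0$ for row $0$) over the rows with top node $v$. On $[2^{-E},2^E]$, the logarithm is within $\beta$ of a minimum of $S^{O(1)}$ rational affine functions. After this replacement, each local program is a linear program of polynomial size, however large the bag is.

Bottom-up dynamic programming now selects one record per edge so as to maximize the sum of the local optima. A tame point $x$ satisfies all local conditions if we choose $\tau_i\le r_i(x)\le2\tau_i$. The maximum is therefore at least $\Psi_t(x)-N\beta$.

*Gluing.* Take the local solutions attaining the maximum. For each edge $e$ and each cluster $C$ crossing it, use (1) to write the parent's copy of $\pi_{e,C}$ minus the child's copy as $\lambda_C\pi_{e,C}(d^{e,C})$. Let $D^v$ be the sum of all vectors $\lambda_Cd^{e,C}$ with $e$ on the path from the root to $v$.

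At each node $v$, add $D^v_j$ to the copy of each column $j$, and add $h_{i,e}(D^v)$ to the copy of each $h_{i,e}$. By linearity the heavy sums still add up. The copies of cluster columns and heavy sums now agree across every edge. This defines $y_j$ for all cluster columns. For each other column, let $y_j$ be any of its copies.

We compare $s_i(y)$ with $\hat s_i$, writing $x^v$ for the copies before the correction. A cluster that crosses no edge is not corrected. Any other cluster is connected, so L4 holds with the same $\lambda_C$ at every bag that meets it. Therefore, for its rows and columns in the bag of $v$,
$$|h_i(D^v)|\le N^2\beta\lambda_Cw_i\le N^2\beta W\sigma_i,\qquad |D^v_j|\le N^2\beta\lambda_C|\bar x_j|\le2N^2\beta|x^v_j|.$$
For a column outside the clusters, $|y_j-x_j^v|\le\max(\beta|x_j^v|,2\omega)$. By L2 and L3, each light term thus changes by at most $4N^2\beta W\hat r_i$. The copies of the light sums of row $i$ disagree by at most $N\beta\hat r_i$ in total. Altogether,
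$$|s_i(y)-\hat s_i|\le7N^3W\beta\,\hat r_i\le\hat r_i/(1000N).$$
So $y$ is interior and satisfies the stated bounds, and $\Psi_t(y)\ge\Psi_t(x)-2N\beta-1/500$. □

### Integrality Tolerance

A frame with a single cluster gives our first result.

**Theorem 5.** *Let $I$ be a MILP instance whose integer variables have bounds within $[-q,q]$, and let $0<\varepsilon<1/2$. In deterministic time $(|I|q/\varepsilon)^{O(k)}$ one can either correctly report that $I$ is infeasible, or find an $\varepsilon$-integral point $x$ with $Ax\le b$. If $I$ has an optimum, then $cx$ is at least the optimal value.*

*Proof.* We may assume that $1/\varepsilon$ is an integer and that the linear relaxation is feasible. We first ignore the objective. Add bounds of polynomial bit length on the real variables, large enough to preserve feasibility of $I$ and of its relaxation.

For an integer vector $z$, let $Q_z=\{x:Ax\le b,\ |x_j-z_j|\le\varepsilon\text{ for }j\in Z\}$. The size bound on Farkas certificates gives a number $\rho\in(0,1)$ of polynomial bit length such that an empty $Q_z$ stays empty when $\rho$ is added to each entry of $b$.

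Let $s_i(x)=b_i+\rho-A_ix$, and let $Q^+$ be the polytope on which all $s_i$ are non-negative. Translate each variable by an integer so that it lies in an interval $[U_j,2U_j]$ throughout $Q^+$, with $U_j=2q+2$ for $j\in Z$. Let $\bar x$ be the average of $m$ points of $Q^+$ that maximize $s_1,\dots,s_m$, and put $w_i=s_i(\bar x)$. Then $w_i\ge\rho/m$, and $0\le s_i\le mw_i$ on $Q^+$.

Form a slack system with these rows, $s_0=0$, $t=1$, a constant column, and all $x_j$ real. For each $j\in Z$, add a discrete column $z_j\in[U_j,2U_j]$ and two rows $\varepsilon\pm(x_j-z_j)$. Put these into one bag containing $x_j$, and put the constant column into every bag. This gives an $O(k)$-decomposition. Declare all terms of $s_1,\dots,s_m$ heavy, including their constant terms even if zero. There is then one cluster.

Suppose $x^*$ is feasible for $I$. Let $z$ be its integer part, and put $x=(1-\theta)x^*+\theta\bar x$ with $\theta=\varepsilon/(4q+4)$. Then $s_i(x)\ge\theta w_i$ for $1\le i\le m$, and the new rows have value at least $\varepsilon/2$. So $(x,z)$ is tame with $\lambda=1$, $W=O(m+q/\varepsilon)$ and polynomial $E$. Lemma 4 returns an interior point, whose discrete part $z'$ has $Q_{z'}\ne\emptyset$ by the choice of $\rho$. We can check this by linear programming. If no such $z'$ is found, $I$ is infeasible.

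Now consider the objective. If the relaxation is unbounded, then $I$ has no optimum and we are done. Otherwise add the constraint $cx\ge u$, which increases $k$ by at most one. Binary search gives a value $u$ at which the procedure succeeds, with some $z$, while it fails at $u+2^{-p}$. Hence the maximum of $cx$ over the polyhedron $Q_z$ of the original instance exceeds $\mathrm{OPT}-2^{-p}$. For a suitable polynomial $p$, this maximum and OPT both have denominators at most $2^{p/2}$. The maximum is therefore at least OPT, and we return a maximizer. □

## Exact Solutions for Perturbed Instances

Call an integer *$q$-short* if it equals $u2^e$ for integers $|u|\le q$ and $e\ge0$. In the next theorem, each integer variable is restricted to an explicit, unperturbed list of $q$-short values, counted in $|I|$. This includes variables with exact bounds in $[-q,q]$. The extra generality is used in Theorem 12.

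**Theorem 6.** *There is a randomized algorithm that, given $\delta\in(0,1)$ and a perturbed instance whose integer variables range over lists of $q$-short values, runs in time $(|I|q\phi/\delta)^{O(k)}$ and solves the instance with probability at least $1-\delta$. The probability is over the factors and the algorithm's coins.*

It suffices to obtain failure probability $O(\delta)$.

### The Central Path

We first show that polynomially many digits are enough.

**Lemma 7.** *Consider at most $2^p$ non-zero integer polynomials in $N\ge1$ factors, each of degree at most two in every factor. With probability at least $1-\delta$, all of them have absolute value at least $\gamma^{2N}$, where $\gamma=\delta/(4N\phi2^p)$.*

*Proof.* View one polynomial as univariate in the last factor, and fix the other factors. Its absolute value is at least $\gamma^2$ times that of its leading coefficient, unless the last factor is within $\gamma$ of the real part of a root. This has probability at most $4\gamma\phi$. Apply induction to the leading coefficient, and take a union bound. □

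Let $z$ be an assignment of the integer variables that respects the lists and exact constraints. Let $\mathrm{LP}_z$ be the remaining linear program, with value $\mathrm{val}(z)$. Using subscripts $\mathbb R$ and $Z$ for the real and integer columns, its data form the matrix
$$\begin{pmatrix}A_{\mathbb R}&b-A_Zz\\ c_{\mathbb R}&-c_Zz\end{pmatrix}.$$
Each factor occurs in only one row, so the subdeterminants are multilinear in the factors. Apply Lemma 7 to these subdeterminants, over all $z$, and to all expressions $\Delta_1\Delta_2\pm\Delta_3\Delta_4$ formed from them and the constant $1$, omitting zero polynomials. Their number, values and gradients are at most $2^{|I|^{O(1)}}$.

Feasibility and the existence of improving rays depend only on the signs of the subdeterminants. By Cramer's rule, optimal values and the entries of basic primal solutions, dual solutions and Farkas certificates are quotients of subdeterminants. We can therefore compute $P\ge20|I|$, polynomial in $|I|$ and $\log(\phi/\delta)$, such that with probability at least $1-\delta$ the instance is *generic*, meaning:

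- **G1.** Truncating the factors to $P$ digits does not change which $\mathrm{LP}_z$ are feasible, or whether there is a ray $y$ with $A_{\mathbb R}y\le0$ and $c_{\mathbb R}y>0$.
- **G2.** Each feasible bounded $\mathrm{LP}_z$ has an optimal solution with entries of absolute value at most $2^P$.
- **G3.** If a point $x$ with integer part $z$ violates each constraint by at most $\rho<2^{-P}$, then $\mathrm{LP}_z$ is feasible and $cx\le\mathrm{val}(z)+2^P\rho$.
- **G4.** Distinct finite values $\mathrm{val}(z)$ differ by at least $2^{-P}$.

We build a slack system with the same lists and exact constraints, and with the rows
$$\begin{aligned}
s_0&=cx+\xi\,2^{3P},\\
s_i&=b_i-A_ix+\xi\,2^{-4P}&&\text{for each perturbed constraint},\\
s_i&=\xi\,2^{P+2}\pm\xi\,x_j&&\text{for each real variable and each sign}.
\end{aligned}$$
Here $A,b,c$ are the perturbed data. Each occurrence of $\xi$ is a new factor, uniform on $[1,2]$, whose digits the algorithm samples. We use two constant columns, so that every term has coefficient $a_{ij}=\bar a_{ij}\xi_{ij}$ with a fixed nominal value $\bar a_{ij}$ and its own independent factor. Adding row $0$ and the constant columns to all bags, and each bounding row to a bag of its variable, gives an $O(k)$-decomposition.

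There are at most $P$ rows. At interior points we have $|cx|\le2^{3P}$, $|\bar a_{ij}x_j|\le2^{3P}$, and $s_i(x)\le2^{3P}$ for $i\ge1$. If interior points exist, then $\Psi_t$ attains its maximum. Call an interior point *good at $t$* if it is within $\ln2$ of that maximum.

Put $B=10P^2$ and $t_r=2^{-3P}(1+1/(10B))^r$ for $0\le r\le T$, where $t_T$ is the first value that is at least $2^{2P}$. Thus $T=O(PB)$.

**Lemma 8.** *Suppose the instance is generic and has an optimum. Every point $x$ that is good at $t\in\{t_0,\dots,t_T\}$ satisfies $t|cx-\mathrm{OPT}|\le B$ and $2^{-B}\le r_i(x)\le2^B$ for all $i$. If $t=t_T$, its integer part is optimal.*

*Proof.* Let $z$ be the integer part of $x$. By G3, $cx\le\mathrm{val}(z)+2^{1-3P}$, so $t(cx-\mathrm{OPT})\le1$. The optimal solution from G2 has all slacks at least $2^{-4P}$. Comparing $x$ with it gives
$$t(cx-\mathrm{OPT})+\sum_{i\ge1}\ln s_i(x)\ge-(4P^2+1)\ln2 .$$
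Each logarithm is at most $3P\ln2$, and the claimed bounds follow. At $t_T$ they give $\mathrm{val}(z)\ge\mathrm{OPT}-(B+1)2^{-2P}>\mathrm{OPT}-2^{-P}$. Now apply G4. □

### Isolation for the Barrier

Classical isolation lemmas make a linear optimum unique or well separated (Mulmuley, Vazirani, and Vazirani 1987; Beier and Vöcking 2006). We cannot hope for this along the whole path, because the integer part changes as $t$ grows. Instead we control the *normalized terms*
$$g_{ij}(x)=\bar a_{ij}x_j/r_i(x).$$

Write $\Phi=e^{\Psi_t}$ at interior points and $\Phi=0$ elsewhere. If $x$ is interior and a vector $d$ is added to the factors of row $i$, then
$$\Phi(x;\xi+d)\ge\Phi(x;\xi)\,\big(1+g_i(x)\cdot d\big).\tag{2}$$
For $i\ge1$ this follows from linearity of the row. For $i=0$ it follows from $e^u\ge1+u$.

**Lemma 9.** *Fix $t$, a row $i$, numbers $\gamma>0$ and $\ell\ge0$, and a vector $d$ supported on at most two terms of row $i$, with $\|d\|_\infty=1$. The probability that there are good points $x,x'$ with $g_i(x)\cdot d\ge\gamma$ and $g_i(x')\cdot d\le\ell$ is at most $14\phi^2(2\ell+1)/\gamma$.*

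*Proof.* Restrict the factors to a line $\xi+\tau d$. The parameter $\tau$ ranges over an interval of length at most one. Let $M(\tau)$ be the maximum of $\Phi$ at parameter $\tau$.

Suppose the event occurs at both $\tau$ and $\tau+\Delta$, where $\Delta>0$ and $\ell\Delta\le1/2$. Apply (2) to the point $x$ for $\tau$, and to the point $x'$ for $\tau+\Delta$. This gives
$$M(\tau+\Delta)\ge\tfrac12M(\tau)(1+\gamma\Delta),\qquad M(\tau)\ge\tfrac14M(\tau+\Delta).$$
Since $M(\tau)>0$, we get $\Delta\le7/\gamma$.

Cover the parameter interval by at most $2\ell+1$ windows of length $1/(2\ell)$, using a single window if $\ell=0$. The event has diameter at most $7/\gamma$ in each window, so it has measure at most $7(2\ell+1)/\gamma$ on the line. Integrating over parallel lines costs a factor of at most $\|d\|_1\le2$. The joint density of the factors involved is at most $\phi^2$. □

Let $N$ and $n$ now be the numbers of terms and columns of the slack system. Put
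$$\eta=\frac1{2nq^2},\qquad R=\Big\lceil\frac{\phi^2NBT}{\delta}\Big\rceil,\qquad K=\frac{NR}{\eta^2}.$$

**Lemma 10.** *Except with probability $O(\delta)$, if the instance is generic and has an optimum, then the following hold for every $t\in\{t_0,\dots,t_T\}$ and all points $x,x'$ good at $t$.*

1. *Every term satisfies $|g_{ij}(x)|\le R\max(1,|g_{ij}(x')|)$.*
2. *If $|g_{ij}(x)|\ge K$ and $|g_{ij'}(x)|\ge K$, where possibly $j=j'$, then $x'_j/x_j$ and $x'_{j'}/x_{j'}$ are positive and within a factor $1+\eta$ of each other.*
3. *If $t=t_0$, every term satisfies $|g_{ij}(x)|\le R$.*

*Proof.* By Lemma 8, good points have $|g_{ij}|\le2^{2B}$. We show that each violation implies one of a fixed family of events, and bound those events without conditioning on genericity.

(1) Given a violation, let $\ell$ be the least power of two that is at least $\max(1,|g_{ij}(x')|)$. The event of Lemma 9 occurs with $d=\pm e_j$ and $\gamma=R\ell/2$. It has probability $O(\phi^2/R)$. There are $O(NBT)$ choices of the term, the sign, $\ell$ and $t$.

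(2) If a ratio is not positive, the event of Lemma 9 occurs for a signed unit vector with $\gamma=K$ and $\ell=0$. Otherwise suppose, by symmetry, that $x'_{j'}/x_{j'}>(1+\eta)x'_j/x_j$. Let $\alpha,\beta$ be the absolute values of $g_{ij}(x),g_{ij'}(x)$, and define $\alpha',\beta'$ likewise for $x'$. Then $\alpha/\beta>(1+\eta)\alpha'/\beta'$.

Let $\theta$ be the largest integer power of $1+\eta/3$ with $\theta(1+\eta/3)\le\alpha/\beta$. Since $(1+\eta/3)^2\le1+\eta$, we have $\theta\ge\alpha'/\beta'$. Hence
$$\alpha'-\theta\beta'\le0,\qquad \alpha-\theta\beta\ge\max(\eta\alpha/4,\ \eta\theta\beta/3)\ge\tfrac14\eta K\max(1,\theta).$$
So the event of Lemma 9 occurs with $\ell=0$, $\gamma=\eta K/4$ and $d=(\pm e_j\pm\theta e_{j'})/\max(1,\theta)$ for suitable signs. As $\alpha,\beta\in[1,2^{2B}]$, there are $O(B/\eta)$ possible values of $\theta$. The total probability is $O(\phi^2N^2BT/(\eta^2K))=O(\delta)$.

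(3) At $t_0$ we have $|t_0s_0|\le3$ at interior points. The slack bounds in the proof of Lemma 8 then give $\max\Phi\in[2^{-B},2^B]$. On a line with direction $d=\pm e_j$ in row $i$, consider the parameters at which this inclusion holds and some good point has $g_i\cdot d\ge R$. By (2), the maximum at least doubles between two such parameters at distance $3/R$ or more. They are therefore covered by $2B+1$ intervals of length $6/R$. The total probability is $O(\phi NB/R)$. □

The next lemma turns one good point into a frame for all the others.

**Lemma 11.** *Assume the conclusions of Lemmas 8 and 10, and let $\bar x$ be good at $t\in\{t_0,\dots,t_T\}$. Let $w_0=1/t$, and let $w_i$ be within a factor two of $s_i(\bar x)$ for $i\ge1$. Declare a term heavy if $|\bar a_{ij}\bar x_j|\ge2Kw_i$. Then every point $x$ good at $t$ is tame, with $W=54NR^2K+2B$ and $E=O(B+\log R)$.*

*Proof.* Heavy terms have $|g_{ij}(\bar x)|\ge K$, and light terms have $|g_{ij}(\bar x)|<4K$. By Lemma 10(1), light terms satisfy
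$$|a_{ij}\bar x_j|\le8Kr_i(\bar x),\qquad |a_{ij}x_j|\le8RKr_i(x).\tag{3}$$
This gives T3.

Apply Lemma 10(2) along paths in a cluster $C$. The ratios $x_j/\bar x_j$ for $j\in C$ are positive, and any two are within a factor $(1+\eta)^n<1+1/q^2$. For two discrete columns, the quotient of their ratios has the form $2^eu/u'$ with integers $e$ and $1\le u,u'\le q^2$. Such a number, if greater than $1$, is a fraction with denominator at most $q^2$, and so is at least $1+1/q^2$. Thus all discrete columns of $C$ have the same ratio, which we take as $\lambda_C$. If there is no discrete column, take the largest power of two not exceeding the largest ratio. This gives T1.

Let $ij$ be a heavy term of $C$. Since $K>R$, applying Lemma 10(1) in both directions shows that $|g_{ij}(x)|$ and $|g_{ij}(\bar x)|$ are within a factor $R$. Therefore
$$\frac1{2R}\le\frac{\lambda_Cr_i(\bar x)}{r_i(x)}\le2R.\tag{4}$$
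This gives the second inequality of T2 and, with Lemma 8, also T4.

It remains to prove the first inequality of T2. For $i\ge1$, use $h_i=s_i-l_i$ with (3) and (4):
$$|h_i(x)|+\lambda_C|h_i(\bar x)|\le9NRK\,r_i(x)+9NK\lambda_Cr_i(\bar x)\le54NR^2K\lambda_Cw_i .$$
If row $0$ belongs to $C$, its constant term is heavy, because that term has the largest nominal value. So $C$ contains a constant column, and $\lambda_C=1$. Lemma 8 gives $|s_0(x)-s_0(\bar x)|\le2B/t$. By (3), $|h_0(x)-h_0(\bar x)|\le(2B+16NRK)w_0$. □

We can now follow the path.

*Proof of Theorem 6.* First suppose that the instance is generic, has an optimum, and satisfies the conclusions of Lemma 10. For $r=0,\dots,T$ we compute a point $y^r$ within $1/10$ of the maximum of $\Psi_{t_r}$.

For $r=0$, Lemmas 8 and 10(3) show that a maximizer is tame for the frame with no heavy terms. So Lemma 4 gives $y^0$.

Given $y^r$, let $x$ maximize $\Psi_{t_{r+1}}$. Lemma 8 gives $|cx-cy^r|\le2B/t_r$. Hence
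$$\Psi_{t_{r+1}}(x)-\Psi_{t_{r+1}}(y^r)\le\frac1{10}+(t_{r+1}-t_r)\frac{2B}{t_r}=\frac3{10}<\ln2 .$$
Thus $y^r$ is good at $t_{r+1}$. By Lemma 11 it defines a frame for which $x$ is tame, and Lemma 4 gives $y^{r+1}$. By Lemma 8, the integer part of $y^T$ is optimal.

Lemma 4 needs rational data. In each call, the reference point, the maximizer and the output have entries at most $2^{O(E)}$, while the slacks, scales and weights are at least $2^{-O(E)}$. We may therefore truncate the factors to $O(E)$ digits. This determines suitable weights $w_i$, preserves tameness after doubling $W$ and $E$, and changes $\Psi_t$ at these points by at most $1/100$. We also round the real entries of each output to $O(E)$ digits, at a further cost of $1/100$. The total error stays below $1/10$, and bit lengths do not grow along the path. Since $T,W,E$ are polynomial in $|I|q\phi/\delta$, the running time is as claimed.

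In general, run this procedure both with the given objective and with the zero objective, aborting a run if a call fails. Both analyses hold simultaneously except with probability $O(\delta)$. The second run returns a feasible integer part if one exists, and G1 lets us check it on the truncated instance. If it fails, report infeasibility. Otherwise test for an improving ray using G1. Report unboundedness if there is one, and return the result of the first run if there is none. □

### Unbounded Integer Variables

For feasibility, large integers can be rounded to short ones.

**Theorem 12.** *Consider a perturbed instance with no restriction on the integer variables that occur in no exact constraint. A randomized algorithm decides its feasibility in time $(|I|q\phi/\delta)^{O(k)}$ with probability at least $1-\delta$. In the feasible case it also returns the integer part of a feasible point.*

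*Proof.* Write the perturbed constraints as $\sum_j\bar a_{ij}\xi_{ij}x_j\ge0$, using a constant column, and let $N\ge1$ bound the number of terms. Put $\gamma=1/\lceil N\phi/\delta\rceil$. Call a feasible point *robust* if
$$\sum_j\bar a_{ij}\xi_{ij}x_j\ge\gamma\sum_j|\bar a_{ij}x_j|\quad\text{for all }i.\tag{5}$$

Subtract the quantities $\gamma|\bar a_{ij}x_j|$ from the constraints one at a time. At each step, fix all factors except $\xi_{ij}$. The real values of $\xi_{ij}$ that admit a solution with $\bar a_{ij}x_j\ge0$ form an upward-closed set, and the subtraction shifts this set by $\gamma$. The case $\bar a_{ij}x_j\le0$ is symmetric. So one step destroys feasibility with probability at most $2\gamma\phi$. Hence the probability that the instance is feasible but has no robust point is at most $2\delta$.

Let $q'=\max(q,4/\gamma)$. Given a robust point, fix the signs of all variables and the values of the integer variables with $|x_j|\le q'$. For the other integer variables, replace integrality by $|x_j|\ge q'$. Now (5) defines a non-empty polyhedron. It belongs to a fixed family of at most $(2q'+3)^{|I|}$ systems, whose subdeterminants are multilinear integer polynomials after scaling by $1/\gamma$. By Lemma 7 and Cramer's rule, with probability at least $1-\delta$ every non-empty member has a point with $\|x\|_\infty\le2^{p}$, where $p$ is polynomial in $|I|$ and $\log(q\phi/\delta)$.

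Round the relaxed integer variables of this point toward zero to $q'$-short integers. The relative error is at most $2/q'\le\gamma/2$, so the point remains feasible by (5). We may therefore give each integer variable outside the exact constraints the list of all $q'$-short integers in $[-2^p,2^p]$. These lists have size $O(q'p)$. Apply Theorem 6 with $q'$ and the zero objective, and rescale $\delta$. □

## Discussion and Hardness Results

We first show that no other minor-closed restriction supports such algorithms. An instance is *from* a class $\mathcal C$ if $(H_I,Z)\in\mathcal C$.

**Theorem 13.** *Let $\mathcal C$ be a minor-closed class of annotated graphs. If $\mathcal C$ has bounded torso treewidth, the algorithms of Theorems 5, 6 and 12 run in time polynomial in $|I|,q,\phi,1/\varepsilon,1/\delta$ on instances from $\mathcal C$. Otherwise the following hold, even when all integer variables are binary.*

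1. *It is NP-hard to distinguish feasible instances from $\mathcal C$ from those whose linear relaxation has no $1/4$-integral point.*
2. *Unless NP ⊆ BPP, no algorithm with running time polynomial in $|I|$ and $\phi$ decides feasibility of perturbed instances from $\mathcal C$ with probability at least $2/3$.*

*Proof.* The positive part is immediate. For the rest we reduce from 3-SAT, using a linear version of the classical crossover built from three XOR gates.

Place one binary variable per Boolean variable on a horizontal line, and place the clauses above it. Draw a straight *wire* from each variable to each clause containing it, in general position. Let $\chi$ be the number of crossings. Cut the wires at their crossings, and give each piece a real variable in $[0,2]$.

Require the first piece of a wire to be at most its literal, $x$ or $1-x$. Require the last pieces entering a clause to sum to at least $1$. At a crossing, let $u,v$ be the incoming pieces and $u',v'$ their continuations. Add a real variable $w\in[0,2]$ and the constraints
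$$w\le u+v,\qquad u'+v\le w,\qquad v'+u\le w .$$
They imply $u'\le u$ and $v'\le v$, and they are satisfied by $u'=u$, $v'=v$, $w=u+v$.

The pieces surround the crossing in the order $u,v,u',v'$. Each of the three constraints involves $w$ and two consecutive pieces, so the gadget is planar with $w$ at its center. The binary variables lie on the outer face. By Proposition 2, the instance is from $\mathcal C$.

Keep the binary bounds exact, and relax every other inequality by $\zeta=1/(50(\chi+1))$. Consider arbitrary factors in $[1,1+\zeta/16]$. All variables then have absolute value at most $3$, so the factors change each slack by less than $\zeta$.

A satisfying assignment, copied along the wires, is therefore feasible. Conversely, a $1/4$-integral point of the perturbed relaxation violates each original inequality by at most $2\zeta$. So the last piece of each wire exceeds its literal by at most $(4\chi+2)\zeta$. If rounding the binary variables falsified a clause, we would have
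$$1-2\zeta\le3\big(1/4+(4\chi+2)\zeta\big),$$
contrary to the choice of $\zeta$. After clearing denominators, factors equal to $1$ prove (1), and uniform factors with $\phi=16/\zeta$ prove (2). □

Next we explain why Theorem 6 restricts the domains while Theorem 12 does not. In RANDOM SUBSET SUM we are given independent uniform residues $a_1,\dots,a_n$ modulo $M=n^{12n}$, and $a_0\equiv\sum_iz_ia_i$ for a uniform $z\in\{0,1\}^n$. The task is to recover $z$. Hardness for moduli $2^{\Theta(n\log n)}$ is an established cryptographic assumption (Impagliazzo and Naor 1996; Lyubashevsky, Palacio, and Segev 2010). Our reduction uses the classical link between knapsack problems and simultaneous Diophantine approximation (see Lagarias 1985).

**Theorem 14.** *Suppose a randomized algorithm solves perturbed instances with unrestricted integer variables, incidence treewidth at most three, $q=1$, and factors uniform on $[1,1.01]$, with probability $1-\delta$ in time $(|I|/\delta)^{O(1)}$. Then* RANDOM SUBSET SUM *can be solved in polynomial time with probability $1-O(1/n)$.*

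*Proof.* Put $X=n^{6n}$, $\gamma=n^{-3}$ and $G=n^4$. Choose $T=O(n\log n)$ with $2nG(2/3)^{T-1}\le\gamma/X$. Take integer variables $x,y_1,\dots,y_n$, binary variables $b_0,\dots,b_T$ with exact bounds, and real variables $u_0,\dots,u_T$. Minimize $\sum_r3^{T-r}b_r$ subject to
$$\frac X2\le x\le3X,\qquad Gx\le y_i,\qquad u_r\le x,\qquad u_r\le5Xb_r,\qquad \sum_iy_i\le\sum_rnG\Big(\frac23\Big)^ru_r,$$
with denominators cleared. Deleting $x$ and the last constraint leaves a forest, so the incidence treewidth is at most three.

*Optimal solutions.* After perturbation, the range of $x$ contains $[X,2X]$ and lies in $(0,4X]$. Setting each $u_r$ as large as possible leaves the constraints
$$y_i\ge\alpha_ix,\qquad\sum_i\beta_iy_i\le x\sum_r\omega_rb_r .$$
Here $\alpha_i=G\xi_i/\xi_i'$ for two factors $\xi_i,\xi_i'$. Also $\beta_i\in[1,1.01]$ and $\omega_r/(nG(2/3)^r)\in[0.99,1.03]$.

Let $g$ be the minimum of $\sum_i\beta_i\lceil\alpha_ix\rceil/x$ over the integers $x$ in range. A vector $b$ extends to a feasible point exactly when $\sum_r\omega_rb_r\ge g$. For large $n$ we have $0<g<\omega_0+\omega_1$, so an optimum exists and has $b\ne0$.

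Let $r$ be the last index with $b_r=1$ in an optimum. If $r\le T-2$, replacing this bit by the next two would lower the cost and preserve feasibility. So $r\ge T-1$. Dropping the bit also lowers the cost, and must therefore destroy feasibility. Hence every optimum satisfies
$$\sum_i\beta_iy_i/x\le g+\omega_r\le g+\gamma/X.\tag{6}$$

*Approximation.* Suppose the $\alpha_i$ are independent and uniform modulo $1$. Call a prime $p\in[X,2X]$ *suitable* if $\lceil\alpha_ip\rceil-\alpha_ip\le\gamma$ for all $i$. This has probability $\gamma^n$. For another such prime $p'$, and given $\alpha_ip$ modulo $1$, the value $\alpha_ip'$ modulo $1$ is uniform on $p$ equally spaced points. So both primes are suitable with probability at most $\gamma^{2n}(1+1/(\gamma X))^n$.

There are $\Omega(X/\log X)$ primes in the range, and $X=\gamma^{-2n}$. By Chebyshev's inequality, a suitable prime exists except with probability $2^{-\Omega(n)}$. In that case $g\le\sum_i\beta_i\alpha_i+1.01n\gamma/X$. Writing $\|\cdot\|$ for the distance to the nearest integer, (6) gives
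$$\sum_i\|\alpha_ix\|\le\sum_i\beta_i(y_i-\alpha_ix)\le9/n^2.\tag{7}$$

*Recovering the secret.* Let $f_i=(a_i+U_i)/M$, with $U_i$ uniform in $[0,1)$. The $f_i$ are independent and uniform. To find $z_j$, generate an instance with $\alpha_i\equiv f_i\pmod1$ for $i\ne j$, and with a fresh uniform fractional part for $\alpha_j$.

To do so, sample $\xi_i'$ first. In a genuine perturbed instance, $\alpha_i$ is then uniform on an interval of length at least $G/101$. Choose its integer part uniformly among the unit intervals inside this interval, and set $\xi_i=\alpha_i\xi_i'/G$. The resulting distribution is within total variation distance $O(n/G)$ of the genuine one.

Run the solver with $\delta=n^{-2}$. With probability $1-O(n^{-2})$ it returns an integer $x\in(0,4X]$ satisfying (7). Note that $|f_ix-a_ix/M|\le4/X$. If $z_j=0$, it follows that $\|a_0x/M\|\le10/n^2$. If $z_j=1$, then $\|a_0x/M\|\ge\|f_jx\|-10/n^2$.

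The solver's output is independent of $f_j$. For each non-zero integer $x$, the value $f_jx$ is uniform modulo $1$, so $\|f_jx\|>20/n^2$ except with probability $O(n^{-2})$. Comparing $\|a_0x/M\|$ with $10/n^2$ thus reveals $z_j$. A union bound over $j$ completes the proof. □

The hardness results of GOR complete the picture in Table 1. Their Theorem 12(1) shows that exact optimization with binary variables is NP-hard without tolerance or noise. Their Theorem 12(2) has coefficients in $[-2,2]$, so any $1/(3n)$-integral point of the relaxation rounds to a feasible one. The domain bound in Theorem 5 is therefore necessary.

| task | polynomially bounded integer variables | unrestricted integer variables |
|---|---|---|
| exact, worst case | NP-hard (GOR) | NP-hard (GOR) |
| integrality tolerance, worst case | polynomial (Thm 5) | NP-hard (from GOR) |
| perturbed feasibility | polynomial (Thm 6) | polynomial (Thm 12) |
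| perturbed exact optimization | polynomial (Thm 6) | at least as hard as RANDOM SUBSET SUM (Thm 14) |

Table 1: MILP with arbitrary coefficients and real variables, at fixed incidence torso-width $k\ge3$. The tolerance, the noise width and the failure probability are inverse polynomial.

Finally, the exponent of the running time must depend on $k$ unless W[1] has randomized fixed-parameter algorithms. UNARY BIN PACKING with $k$ bins is W[1]-hard (Jansen et al. 2013), and its usual formulation has incidence treewidth at most $k+1$ and can be written with exact constraints alone.

## Concluding Notes

Torso-width and incidence treewidth are two special cases of one condition. On minor-closed classes, and unless NP ⊆ BPP, this condition characterizes tractability of MILP with polynomially bounded integer variables, both under an integrality tolerance and under relative noise. In neither setting does the size of the coefficients need to be restricted.

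The algorithm of Theorem 6 is correct with high probability but does not certify optimality, and we leave open whether a zero-error version exists. It would also be useful to know which equations on real variables, such as flow conservation, can be left unperturbed in that theorem.
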